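# Word Senses Superpose Linearly at the Global Optimum of word2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora et al. (2018) argued that the embedding of a polysemous word is the frequency-weighted average of the embeddings of its senses. Their theorem treats one word at a time, with all other vectors frozen, an infinite corpus, and no error bound. Here the assertion is proved for every near-optimal solution of the nonconvex word2vec objective on a finite corpus. All vectors are trained together, and every word may have many related senses. The average needs one correction, a multiple of a single vector shared by the whole vocabulary. For the softmax objective the result extends to pointwise mutual informations of order one, and the error bound for the learned scores is shown to be nearly tight.

## 1 Introduction

A *word embedding* gives one vector to each word, although a word such as *seal* may denote an animal, a stamp, or a gasket. The *Linearity Assertion* of Arora et al. (2018) says that these senses are added up inside the vector:

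$$v_{seal}\approx\alpha_1v_{seal1}+\alpha_2v_{seal2}+\alpha_3v_{seal3}.\tag{1}$$

Their main theorem derives this for two senses in a Gaussian model of text, with $\alpha_i$ the relative frequencies. It freezes the other embeddings, assumes a formula for the partition function, lets the corpus length tend to infinity, and leaves "$\approx$" unquantified.

Their proof also concerns an *estimate* of the embedding, namely a transformed average of context vectors. The usual link between such models and training is that pointwise mutual information (PMI) is a low-rank matrix, which training fits exactly. Polysemy breaks this link, because co-occurrence probabilities become sums of exponentials.

The current paper determines what training computes when the fit is inexact. Up to an explicit average error, every near-optimal solution of the skip-gram objective satisfies

$$v_w\approx\sum_{s\in w}\frac{f_s}{f_w}\,v_s+(1-\kappa_w)\,z.\tag{2}$$

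Here $f_s$ counts the occurrences of sense $s$, $f_w$ is their sum, and $z$ does not depend on $w$. For unrelated senses, $\kappa_w=\sum_s(f_s/f_w)^2$. Nothing is frozen, no norm constraint or regularizer is imposed, and concentration of the partition function is proved. A single linear map removes $z$ and gives (1) in Euclidean norm.

For example, take isotropic discourses in dimension $d$ and embeddings of dimension $O(d)$. If discourses have about unit length, the relative error is at most $d^{-1+o(1)}$, both for softmax and for negative sampling. If PMI is of order one, it is at most $d^{-1/2+o(1)}$ for softmax. Section 2 proves these results, and Section 3 gives a lower bound using pseudowords.

The closest later result is that of Naito et al. (2021), who obtain (1) for any number of senses by assuming that the embeddings factorize PMI exactly and that $|\mathrm{PMI}|\ll1$. Khodak et al. (2018) develop the linear estimate further. Park et al. (2026) show that mixing is linear in the *dual* coordinates of a softmax with fixed output vectors. Analyses of training have studied its unconstrained target (Levy and Goldberg, 2014; Freyaldenhoven, 2026) or a Taylor approximation of the loss (Karkada et al., 2025). Our proof weighs a gradient against curvature, as is standard in low-rank estimation with bounded entries (e.g., Bhaskar and Javanmard, 2015). The main new step is to show that the nonlinearity caused by polysemy is almost invisible to low-rank matrices, even very spiky ones.

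## 2 Justification for Linearity under Joint Training

We first describe the scores that training produces (Theorem 1). The Linearity Assertion is deduced from this description in Section 2.5.

### 2.1 Gaussian Walk Model with Senses

Fix a constant $C_0\ge1$. The lexicon consists of $N$ i.i.d. words. A word $w$ has at most $d^{C_0}$ senses $s\in w$, weights $\beta_s\in[d^{-C_0},1]$, and a correlation matrix $\Gamma$ recording how related its senses are. These data may have any joint distribution. Given them, the latent vectors $x_s\in\mathbb R^d$ are centered and jointly Gaussian, with $\mathbb E\,x_sx_{s'}^\top=\Gamma_{ss'}I$.

The corpus consists of $L$ independent windows. Each window draws a discourse $c\sim N(0,\Sigma)$ and then $n\ge2$ independent senses from

$$\Pr[s\mid c]=\beta_s\,e^{\langle c,x_s\rangle}/Z_c .$$

For $\beta_s=1$ this is, up to scaling, the model of Arora et al. (2018), with the random vectors that motivate their assumption on $Z_c$.

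Each occurrence of a sense $s\in w$ is independently written as the *token* $s$ with probability $\theta$, and as the token $w$ otherwise. We allow $\theta=0$, which is raw text, and $\theta=\frac12$, which is the hand-labeling thought experiment. Labeling half of the occurrences puts a word and its senses in one embedding space, much as in the experiments of Naito et al. (2021).

Let $p(t)$ be the empirical frequency of token $t$. Let $p(t,t')$ be the frequency of $(t,t')$ among ordered pairs of distinct positions in a window. Skip-gram (Mikolov et al., 2013) chooses $v_t,u_t\in\mathbb R^D$ for all tokens to maximize either

$$\sum_{t,t'}p(t,t')\log\frac{e^{\langle v_t,u_{t'}\rangle}}{\sum_{t''}e^{\langle v_t,u_{t''}\rangle}}\tag{3}$$

or, with $1\le K\le d^{C_0}$ negative samples and the logistic function $\sigma$,

$$\sum_{t,t'}\Big[p(t,t')\log\sigma(\langle v_t,u_{t'}\rangle)+Kp(t)p(t')\log\sigma(-\langle v_t,u_{t'}\rangle)\Big].\tag{4}$$

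We write $K=\infty$ for (3). An embedding is *$\eta$-optimal* if its objective is within $\eta\in[0,1]$ of the supremum. Its *score* $\hat S(t,t')$ is its estimate of PMI. For (3) this is the log of the softmax probability minus $\log p(t')$, and for (4) it is $\langle v_t,u_{t'}\rangle+\log K$.

Put $\rho=\|\Sigma\|_2$ and $\tau=\|\Sigma\|_F$. We assume, for a large constant $C$,

$$d^{-C_0}\le\rho\le\frac{C_0}{\sqrt d},\qquad d+2\le D\le d^2,\qquad d^Ce^{2\operatorname{tr}\Sigma}\le N\le e^d,\qquad L\ge d^CN.\tag{5}$$

Thus $\rho\le\tau\le\rho\sqrt d\le C_0$. The number $\tau$ is the typical size of the PMI of two senses.

Let $\alpha_{s|w}=f_s/f_w$, counting both labeled and unlabeled occurrences. A sense token is treated as a word with one sense, so $\alpha_{s|s}=1$. Define

$$m_t=\sum_s\alpha_{s|t}x_s,\qquad\kappa_t=\sum_{s,s'}\alpha_{s|t}\alpha_{s'|t}\Gamma_{ss'}\in[0,1],$$

$$S^*(t,t')=\langle m_t,\Sigma m_{t'}\rangle-\tfrac12\tau^2\kappa_t\kappa_{t'}.$$

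Finally, let $\psi(y)=y^2$ for $|y|\le1$ and $\psi(y)=2|y|-1$ otherwise.

**Theorem 1.** *There is $C=C(C_0)$ such that under (5), for large $d$, the following holds with probability at least $1-1/d$. For every $\eta$-optimal embedding, one can discard words of total frequency at most $\rho^4$, with all their tokens, so that the kept tokens satisfy*

$$\sum_{t,t'}p(t)p(t')\,\psi\big(\hat S-S^*\big)\le\delta^2,\qquad\sum_{t,t'}p(t)p(t')\,\big|\hat S-S^*\big|\le\delta,$$

*where*

$$\delta=e^{C\sqrt{\log d}}\Big(\rho^2\sqrt D+\frac{\tau^3}{K}+\sqrt\eta\Big).$$

**Note: Interpretation.** The PMI of two polysemous words is the logarithm of a sum over pairs of senses. Theorem 1 says that training replaces it by a bilinear form in the averaged sense vectors, plus a rank-one term that records ambiguity. The theorem applies to raw text, where training never sees a sense label.

### 2.2 Co-occurrence Probabilities

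**Conventions.** We write poly for $d^{O(1)}$ with exponent depending only on $C_0$. We write $\Lambda$ for $e^{O(\sqrt{\log d})}$, which may change from line to line. A quantity is *negligible* (negl) if it falls below any prescribed power of $1/d$ once the constant $C_1$ below, and then $C$, are large enough. By Markov's inequality, a nonnegative variable with negligible mean is negligible outside an event of negligible probability. We use this a bounded number of times. Coordinates are chosen so that $\Sigma=\operatorname{diag}(\lambda_l)$.

**Ideal frequencies.** Let

$$\phi(x)=\mathbb E_c\,e^{\langle c,x\rangle-\|c\|^2/2}=\prod_l(1+\lambda_l)^{-1/2}\exp\frac{\lambda_lx_l^2}{2(1+\lambda_l)}.$$

Since $\tau\le C_0$, both $\phi(x_s)$ and $1/\phi(x_s)$ have bounded moments of each fixed order. With $\bar\beta=\mathbb E\sum_{s\in w}\beta_s$, put

$$\mu_s=\frac{\beta_s\phi(x_s)}{N\bar\beta},\qquad\mu_w=\sum_{s\in w}\mu_s.$$

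Give tokens the weights $\mu(s)=\theta\mu_s$ and $\mu(w)=(1-\theta)\mu_w$. The variable $N\mu_w$ has mean $1$ and poly moments, so $\mu$ has total mass $1\pm\mathrm{negl}$.

In the proofs, $\alpha_{s|w}$ means $\mu_s/\mu_w$, and the softmax score uses $\mu(t')$ in place of $p(t')$. Step 3 of Section 2.4 justifies this substitution. We abbreviate $\sum_{t,t'}\mu(t)\mu(t')$ to $\sum\mu\mu$, and norms of functions of a token are taken with respect to $\mu$ unless marked otherwise.

Regard a token as carrying all the data of its word. Let $\nu$ be the probability measure on such objects given by $\int F\,d\nu=\mathbb E\sum_t\mu(t)F(t)$.

**Kernels.** The ideal co-occurrence ratio $P$ and the candidate fit $Q$ are

$$P(s,s')=\frac{\mathbb E_c\,e^{\langle c,x_s+x_{s'}\rangle-\|c\|^2}}{\phi(x_s)\phi(x_{s'})},\qquad P(t,t')=\sum_{s,s'}\alpha_{s|t}\alpha_{s'|t'}P(s,s'),\qquad Q=e^{S^*}.$$

A Gaussian integral gives, with $x=x_s$ and $y=x_{s'}$,

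$$\log P(s,s')=\sum_l\Big[\log\frac{1+\lambda_l}{\sqrt{1+2\lambda_l}}+\frac{\lambda_lx_ly_l}{1+2\lambda_l}-\frac{\lambda_l^2(x_l^2+y_l^2)}{2(1+\lambda_l)(1+2\lambda_l)}\Big].\tag{6}$$

We compare $P$ and $Q$ through Hermite expansions. The Wick product ${:}x_{s_1}\otimes\dots\otimes x_{s_j}{:}$ is the derivative in $a_{s_1},\dots,a_{s_j}$, at $0$, of

$$\exp\Big(\sum_s\langle a_s,x_s\rangle-\tfrac12\sum_{s,s'}\Gamma_{ss'}\langle a_s,a_{s'}\rangle\Big).$$

Define

$$W_j(t)=\sum_{s_1,\dots,s_j}\alpha_{s_1|t}\cdots\alpha_{s_j|t}\,{:}x_{s_1}\otimes\dots\otimes x_{s_j}{:}\,,\qquad\bar W_j(t)=\sum_s\alpha_{s|t}W_j(s).$$

Setting $a_s=\alpha_{s|t}a$ shows that $W_j(t)$ is the Hermite tensor of $m_t$ with variance $\kappa_t$. This is an algebraic identity, so it holds even though $\alpha$ depends on the latent vectors.

Let $M_j(t,t')=\langle W_j(t),\Sigma^{\otimes j}W_j(t')\rangle/j!$ and $M=\sum_jM_j$. Define $\bar M_j$ and $\bar M$ in the same way from $\bar W_j$. Mehler's formula says that for complex $|\zeta|<1/\rho$, with primes referring to $t'$,

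$$\sum_j\zeta^jM_j=\prod_l(1-\kappa\kappa'\zeta^2\lambda_l^2)^{-1/2}\exp\frac{\zeta\lambda_lm_lm'_l-\frac12\zeta^2\lambda_l^2(\kappa'm_l^2+\kappa m_l'^2)}{1-\kappa\kappa'\zeta^2\lambda_l^2}.\tag{7}$$

Now $W_0=\bar W_0=1$ and $W_1=\bar W_1=m_t$. Hence

$$G:=\bar M-M=\sum_{j\ge2}(\bar M_j-M_j)$$

has no constant or linear term. This cancellation is the reason frequencies appear in (2).

For distinct words $w,w'$ and a suitable absolute constant $C'$, put

$$U=\max_{s\in w,\,s'\in w'}\exp\Big(2|\langle x_s,\Sigma x_{s'}\rangle|+C'\rho^2\big(d+\|x_s\|^2+\|x_{s'}\|^2\big)\Big).$$

This variable has poly moments of each fixed order, since $\rho^2d\le C_0^2$. The exponent is convex in each of its two vectors. So $U$ bounds $P$, $Q$, and the modulus of (7) on $|\zeta|=2$. Cauchy's estimate gives $|M_j|,|\bar M_j|\le2^{-j}U$. Thus $|G|\le U$, and the series for $G$ may be integrated term by term.

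**Regular pairs.** Call a pair of tokens *regular* if they belong to distinct words $w,w'$ and the following hold. For all $s,s'\in w\cup w'$, with $\Gamma_{ss'}=0$ across the two words,

$$\|x_s\|_\infty\le C_1\log d,\qquad|\langle\Sigma x_s,\Sigma x_{s'}\rangle-\Gamma_{ss'}\tau^2|\le C_1\rho\tau\log d.$$

For all $s\in w$ and $s'\in w'$,

$$|\langle x_s,\Sigma x_{s'}\rangle|\le C_1\min\big(\tau\log d,\sqrt{\log d}\big).$$

By Bernstein's inequality and $\sum_l\lambda_l^4\le\rho^2\tau^2$, two independent words violate these conditions with negligible probability.

**Lemma 1.** *The following hold with probability $1-O(d^{-2})$.*

*(a) The sums $\sum_s|f_s/(nL)-\mu_s|$ and $\sum_t|p(t)-\mu(t)|$ are negligible.*

*(b) $\sum_{t,t'}p(t,t')F(S(t,t'))=\sum\mu\mu\,P\,F(S)\pm\mathrm{negl}$, uniformly over matrices $S$ of rank at most $D+2$ and monotone functions $F$ with $|F(S)|\le\mathrm{poly}$.*

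*(c) Every sense has $\|x_s\|^2\le10d$, and $\sum_w\mu_w/\min_{s\in w}\alpha_{s|w}\le\mathrm{poly}$.*

*(d) Irregular pairs contribute negligibly to $\sum\mu\mu\,(1+P+Q)$.*

*(e) On regular pairs, $\Lambda^{-1}\le P,Q\le\Lambda$ and*

$$|Q-1|\le\Lambda\tau,\qquad|P-Q|\le\Lambda\tau^2,\qquad|P-Q-G|\le\Lambda\rho\tau.$$

*Proof.* (a) and (b). Over the random lexicon, $Y_c=Z_c/(N\bar\beta e^{\|c\|^2/2})$ has mean $1$ and variance at most $\mathrm{poly}\cdot e^{\|c\|^2}/N$. Also $\mathbb E_ce^{\|c\|^2}=\det(I-2\Sigma)^{-1/2}\le e^{2\operatorname{tr}\Sigma}$. The true law of a sense is within $\mathbb E_c|1-Y_c|$ of $(\mu_s)$ in $\ell_1$. The true law of a token pair is within $\mathbb E_c|1-Y_c^2|$ of $\mu\mu P$. Both errors are negligible by (5).

It remains to bound the sampling error. The $N'\times N'$ matrices of rank at most $r\le N'/2$ have at most $(8eN'/r)^{2rN'}$ sign patterns (Warren's theorem; see Srebro et al., 2004). So the matrices in (b) have at most $e^{N\,\mathrm{poly}}$ superlevel sets in total. The same bound covers all sets of senses or of tokens. By Hoeffding's inequality over the $L$ windows and a union bound, each of these sets has empirical frequency negligibly far from its probability. This gives (a), and integrating over levels gives (b).

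(c) We have $\Pr[\|x_s\|^2>10d]\le e^{-3d}$, and a union bound applies. The sum has poly mean, by the moments of $\phi^{\pm1}$, so Markov's inequality applies.

(d) For distinct words, use $P,Q\le U$ and Cauchy–Schwarz. Within one word, $\mathbb E\,e^{\langle c,x_s+x_{s'}\rangle-\|c\|^2}\le\mathbb E_ce^{\|c\|^2}$. Also $Q\le\max_se^{\langle x_s,\Sigma x_s\rangle}$, which has second moment at most $\mathrm{poly}\cdot e^{4\operatorname{tr}\Sigma}$. Hence pairs within words contribute at most $\mathrm{poly}\cdot e^{2\operatorname{tr}\Sigma}/N$ in expectation.

(e) Expand (6) and (7) to second order in $\lambda_l$. On regular pairs, up to $O(\rho\tau^2\log^2d)$,

$$\log P(s,s')=\langle x,\Sigma y\rangle-2\langle\Sigma x,\Sigma y\rangle+\tfrac12\big(\tau^2-\|\Sigma x\|^2-\|\Sigma y\|^2\big),$$

$$\log M(t,t')=\langle m,\Sigma m'\rangle+\tfrac12\big(\kappa\kappa'\tau^2-\kappa'\|\Sigma m\|^2-\kappa\|\Sigma m'\|^2\big).$$

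Regularity gives $\|\Sigma m\|^2=\kappa\tau^2+O(\rho\tau\log d)$. So these logarithms equal $S^*(s,s')$ and $S^*(t,t')$ respectively, up to $O(\rho\tau\log^2d)$. In particular, they are $O(\sqrt{\log d})$.

Exponentiate, and average the first relation over senses. This bounds $P$ and $Q$ and gives $|P-\bar M|,|Q-M|\le\Lambda\rho\tau$. Finally, $P$ and $Q$ both equal $1+\langle m,\Sigma m'\rangle+O(\Lambda\tau^2)$, and $|\langle m,\Sigma m'\rangle|\le\Lambda\tau$. ∎

### 2.3 What Low-Rank Matrices Can See

The entries of $G$ can be of order one. We show that $G$ nevertheless has little correlation with any low-rank matrix. The loss grows only linearly for very negative scores, so the bound must be in terms of the $L^1$ norms of the rows.

**Lemma 2.** *Let $\Phi$ be a fixed map from tokens to a Hilbert space with $\int\|\Phi\|^4d\nu\le\mathrm{poly}$, and let $b\ge0$. Suppose $\int(|\langle\chi,\Phi\rangle|-b)_+\,d\nu$ is negligible uniformly over unit vectors $\chi$. Then, outside an event of negligible probability, every function $h$ satisfies*

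$$\Big\|\sum_t\mu(t)h(t)\Phi(t)\Big\|\le b\|h\|_1+\mathrm{negl}\cdot\|h\|_\infty.$$

*Proof.* The left side is at most $b\|h\|_1+X\|h\|_\infty$, where

$$X=\sup_\chi\sum_t\mu(t)\big(|\langle\chi,\Phi(t)\rangle|-b\big)_+.$$

Draw one token $t_w$ from each word with probabilities $\mu(t)/\mu_w$, and move the whole weight $\mu_w$ to it. By Jensen's inequality this can only increase $\mathbb EX$.

Now symmetrize with random signs $\epsilon_w$. The contraction principle says that applying $1$-Lipschitz maps to the coordinates does not increase $\mathbb E\sup_y\sum_w\epsilon_wy_w$ (Ledoux and Talagrand, 1991, Chapter 4). Therefore

$$\mathbb EX\le\mathrm{negl}+2\,\mathbb E\Big\|\sum_w\epsilon_w\mu_w\Phi(t_w)\Big\|\le\mathrm{negl}+\frac{\mathrm{poly}}{\sqrt N}.\qquad∎$$

Let $\tilde G$ equal $G$ on regular pairs and $0$ elsewhere, so that $|\tilde G|\le\Lambda$.

**Lemma 3.** *Outside an event of negligible probability, every matrix $\Delta$ with rank at most $3D$ and entries bounded by poly satisfies*

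$$\Big|\sum\mu\mu\,\tilde G\Delta\Big|\le\Lambda\rho^2\sqrt D\,\Big(\sum_t\mu(t)\|\Delta(t,\cdot)\|_1^2\Big)^{1/2}+\mathrm{negl}.$$

*Proof.* Put $q=C_1\log d$, and let $T$ be a tensor of order $j$ with Frobenius norm $1$. Given $\beta$ and $\Gamma$, the polynomial $Y=\langle T,{:}x_{s_1}\otimes\dots\otimes x_{s_j}{:}\rangle$ has $\mathbb EY^2\le j!$. Indeed, Wick's formula expresses $\mathbb EY^2$ as a sum over $j!$ pairings, each of modulus at most $1$. Gaussian hypercontractivity for polynomials of degree $j$ gives $\|Y\|_{2q}\le(2q-1)^{j/2}\|Y\|_2$ (Janson, 1997, Chapter 5).

Both $\langle T,W_j(t)\rangle$ and $\langle T,\bar W_j(t)\rangle$ are convex combinations of at most $d^{C_0j}$ such polynomials. So they are bounded by the largest $|Y|$, however $\alpha$ depends on the vectors. Taking this maximum costs a factor $d^{C_0j/2q}=e^{O(j)}$ in $L^{2q}$. Passing to $L^q(\nu)$ costs $(\mathbb E(N\mu_w)^2)^{1/2q}=O(1)$, by Cauchy–Schwarz. Thus, for a constant $C'$,

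$$\|\langle T,W_j\rangle\|_{L^q(\nu)},\ \|\langle T,\bar W_j\rangle\|_{L^q(\nu)}\le(C'q)^{j/2}\sqrt{j!}.$$

Let $\chi$ be a unit vector in $L^2(\nu)$. By duality, the same quantity bounds the norms of $\int\chi W_j\,d\nu$ and $\int\chi\bar W_j\,d\nu$. Viewing the kernels as operators on $L^2(\nu)$ and using $\|\Sigma^{\otimes j}\|_2=\rho^j$, we obtain

$$\|M_j\chi\|_{L^q(\nu)},\ \|\bar M_j\chi\|_{L^q(\nu)}\le(C'q\rho)^j.\tag{8}$$

Summing over $j\ge2$ gives $\|G\chi\|_{L^q(\nu)}\le b/3$ for some $b=O(\rho^2\log^2d)$. Hence $\int(|G\chi|-b)_+\,d\nu\le b\,3^{-q}$, which is negligible. Since $|G|\le U$, the difference $G-\tilde G$ is negligible in $L^2(\nu\otimes\nu)$. So Lemma 2 applies to $\Phi(t')=\tilde G(\cdot,t')\in L^2(\nu)$.

Next we pass from $L^2(\nu)$ to $L^2(\mu)$. Consider

$$X(t',t'')=\sum_t\mu(t)\tilde G(t,t')\tilde G(t,t'')-\int\tilde G(t,t')\tilde G(t,t'')\,d\nu(t).$$

Condition on the words $w',w''$ of $t',t''$. The other words contribute independent centered terms of variance at most $\mathrm{poly}/N^2$ each. The conditioned words contribute at most $\Lambda(\mu_{w'}+\mu_{w''}+1/N)$. Hence $\sum\mu\mu|X|$ has mean at most $\mathrm{poly}/\sqrt N$. Writing $(\tilde Gh)(t)=\sum_{t'}\mu(t')\tilde G(t,t')h(t')$, the two squared norms of $\tilde Gh$ differ by at most $\|h\|_\infty^2\sum\mu\mu|X|$. We conclude that

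$$\|\tilde Gh\|_2\le b\|h\|_1+\mathrm{negl}\cdot\|h\|_\infty\quad\text{for all }h.\tag{9}$$

Finally, consider the matrix with $(t,t'')$ entry $\sqrt{\mu(t)\mu(t'')}\,\big(\tilde G\Delta(t'',\cdot)\big)(t)$. Its rank is at most $3D$, its trace is $\sum\mu\mu\,\tilde G\Delta$, and its squared Frobenius norm is $\sum_{t''}\mu(t'')\|\tilde G\Delta(t'',\cdot)\|_2^2$. The modulus of the trace is at most $\sqrt{3D}$ times the Frobenius norm, so (9) proves the lemma. ∎

Trained scores need not be bounded by poly. The next lemma deals with this by removing a few tokens. It uses the classical maximum-volume basis, also called a barycentric spanner (Awerbuch and Kleinberg, 2004).

**Lemma 4.** *Let $S$ be a matrix of rank at most $r$ indexed by a finite probability space. Suppose $\Pr[|S(t,t')|>y]\le1/(4R^2)$ for independent $t,t'$ and a positive integer $R$. Then $|S|\le r^2y$ on $\Omega\times\Omega$ for some set $\Omega$ of probability at least $1-8r/R$.*

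*Proof.* Sample $R$ rows and $R$ columns independently. Call a row *covered* if it is a combination of the sampled rows with coefficients of $\ell_1$ norm at most $r$, and define covered columns likewise.

Among $R+1$ independent rows, choose a basis of their span with maximum volume. By Cramer's rule, every other row has coefficients in $[-1,1]$ in this basis. By exchangeability, a fresh row is therefore uncovered with probability at most $r/R$. By Markov's inequality, the uncovered rows have mass above $4r/R$ with probability at most $1/4$. The same holds for columns. Some sampled entry exceeds $y$ in modulus with probability at most $1/4$.

Fix a sample avoiding all three events, and let $\Omega$ consist of the indices whose row and column are both covered. ∎

### 2.4 Proof of Theorem 1

We work on the events of Lemmas 1 and 3. Let $R=\mathrm{poly}$ be a large integer, fixed in Step 3, and put $H=R^5$. Let $S^\flat$ be $\hat S$ clipped to $[-H,H]$. Note that $\hat S$ has rank at most $D+2$, that $S^*$ has rank at most $d+1$, and that $|S^*|\le d$ by Lemma 1(c).

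For each pair of tokens define $g$ by

$$g(0)=0,\qquad g'(y)=\frac{P-Qe^y}{1+Qe^y/K}.$$

Put $J(S)=\sum\mu\mu\,g(S-S^*)$. This is the amount by which $S$ beats $S^*$ under the ideal frequencies.

**Step 1: From the corpus to $J$.** We claim that every $S$ with rank at most $D-1$ and poly entries satisfies

$$J(S^\flat)\ge J(S)-\eta-\mathrm{negl}.\tag{10}$$

For objective (4), the matrix $S-\log K$ has rank at most $D$, so $S$ is the score of some embedding. Clipping $\hat S$ lowers the objective by at most $\mathrm{poly}\cdot e^{-H}$. By Lemma 1(a,b), the objective at $S'\in\{S,S^\flat\}$ is negligibly far from

$$\sum\mu\mu\big[P\log\sigma(S'-\log K)+K\log\sigma(\log K-S')\big].$$

Differentiating shows that this is $J(S')$ plus a constant, which proves the claim.

For objective (3), compare with the embedding whose inner products are $S(t,t')+\log\mu(t')$. With $Z_t=\sum_{t'}\mu(t')e^{S(t,t')}$, Lemma 1(a,b) and $\log Z_t\le Z_t-1$ give

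$$\sum_{t,t'} p(t,t')\hat S\ \ge\ \sum\mu\mu\,(PS-e^S)+1-\eta-\mathrm{negl}.$$

We have $\hat S\le-\log\mu(t')\le2d$, so $\hat S\le S^\flat$. By Lemma 1(b), the left side is then at most $\sum\mu\mu\,PS^\flat+\mathrm{negl}$. The softmax normalization gives $\sum\mu\mu\,e^{S^\flat}\le1+\mathrm{negl}$. Since $\sum\mu\mu(PS'-e^{S'})$ is $J(S')$ plus a constant, the claim follows.

Taking $S=S^*$ gives $J(S^\flat)\ge-\eta-\mathrm{negl}$.

**Step 2: The shape of $g$.** We have

$$-g''(y)=\frac{Qe^y(1+P/K)}{(1+Qe^y/K)^2}>0.$$

Thus $g(y)\le(P+Q)|y|$, and by Lemma 1(d) irregular pairs add at most negl to $J(S^\flat)$. On regular pairs, for a fixed $\Lambda_0=e^{O(\sqrt{\log d})}$,

$$g(y)\le\Lambda_0-|y|/\Lambda_0,\tag{11}$$

$$g(y)\le g'(0)\,y-\psi(y)/\Lambda_0,\tag{12}$$

$$\big|g'(0)-(1+1/K)^{-1}G\big|\le\Lambda_0(\rho\tau+\tau^3/K).\tag{13}$$

All three follow from Lemma 1(e). For (11), we have $g'\ge1/\Lambda$ when $Qe^y\le P/2$ and $g'\le-1/\Lambda$ when $Qe^y\ge2P$. The remaining $y$ lie in an interval $|y|\le\log\Lambda$ on which $|g'|\le\Lambda$. For (12), integrate twice, using $-g''\ge1/\Lambda$ on $[-1,1]$. For (13), use

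$$\big|(1+Q/K)^{-1}-(1+1/K)^{-1}\big|\le|Q-1|/K.$$

**Step 3: Discarding words.** By Step 1 and (11), the regular pairs contribute at most $\Lambda$ to $\sum\mu\mu|S^\flat-S^*|$. So the pairs with $|\hat S|>R^3$ have mass at most $\Lambda/R^3+\mathrm{negl}$. Lemma 4, applied to the normalized $\mu$, gives a set $\Omega$ whose complement has mass $O(D/R)$ and such that

$$|\hat S|\le(D+2)^2R^3\le H\quad\text{on }\Omega\times\Omega.$$

Call a token *bad* if it is outside $\Omega$. Also call a token or sense bad if its empirical frequency differs from its ideal one by a factor outside $1\pm\xi$, where $\xi^2$ is the negligible bound in Lemma 1(a). The bad items have mass $O(D/R+\xi)$.

Discard every word containing a bad item. Such an item has mass at least $\frac12\mu_w\min_s\alpha_{s|w}$. By Cauchy–Schwarz and Lemma 1(c), the discarded words have mass at most $\mathrm{poly}\cdot(D/R+\xi)^{1/2}$. Choose $R$ so that this is at most $\rho^4/2$. Their empirical frequency is then at most $\rho^4$.

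On kept words, ideal and empirical frequencies agree up to factors $1\pm\xi$. Switching between them therefore changes the entries of $\hat S$ and $S^*$, and the sums in the theorem, only negligibly.

**Step 4: Gradient against curvature.** Let $\Delta=\hat S-S^*$ on pairs of kept tokens and $\Delta=0$ elsewhere. It has rank at most $3D$ and entries bounded by $2H$. Summing over those $t'$ for which $(t,t')$ is regular, put

$$a_t=\sum_{t'}\mu(t')|\Delta(t,t')|,\qquad\psi_t=\sum_{t'}\mu(t')\psi(\Delta(t,t')),\qquad\mathcal E=\sum_t\mu(t)\psi_t.$$

Since $\mu$ has mass at most $2$, we have $\psi_t\le2a_t$ and $a_t\le\sqrt{2\psi_t}+\psi_t$.

Call row $t$ *heavy* if $a_t>4\Lambda_0^2$. By (11), the regular pairs of a heavy row satisfy

$$\sum_{t'}\mu(t')g(\Delta)\le2\Lambda_0-\frac{a_t}{\Lambda_0}\le-\frac{\psi_t}{4\Lambda_0}.$$

The other rows have $\psi_t\le8\Lambda_0^2$, and hence $a_t^2\le\Lambda\psi_t$. On these rows we use (12). To bound its linear term, apply (13), and apply Lemma 3 to $\Delta$ with the heavy rows set to zero. Irregular pairs affect the row norms in that lemma negligibly, by Lemma 1(d). Since $\rho\tau\le\rho^2\sqrt D$, the linear term totals at most $\Lambda\varepsilon\sqrt{\mathcal E}+\mathrm{negl}$, where $\varepsilon=\rho^2\sqrt D+\tau^3/K$.

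By (11), regular pairs with a discarded token add at most $\Lambda\rho^4$ to $J(S^\flat)$. Altogether,

$$J(S^\flat)\le\Lambda\varepsilon\sqrt{\mathcal E}-\frac{\mathcal E}{4\Lambda_0}+\Lambda\rho^4.\tag{14}$$

With Step 1 this gives $\mathcal E\le\Lambda(\varepsilon^2+\eta)$. Irregular pairs add a negligible amount, so the first bound of the theorem holds. The second follows from $|y|\le\sqrt{\psi(y)}+\psi(y)$, because $\varepsilon=O(1)$ and $\eta\le1$. ∎

### 2.5 Proof of Linearity Assertion

Both objectives are unchanged if we apply an invertible matrix to every $v_t$ and its inverse transpose to every $u_t$. So a statement about the vectors must either use an invariant norm or choose coordinates. We do both. For a function $h$ of the kept tokens and a vector $v\in\mathbb R^D$, put

$$[h]=\min_{y\in\mathbb R}\sum_tp(t)\,|h(t)-y|,\qquad\|v\|_u=\big[\,t\mapsto\langle v,u_t\rangle\,\big].$$

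The seminorm $\|v\|_u$ measures how much adding $v$ to a word vector changes the relative scores of its contexts.

**Theorem 2 (Main).** *Let $\theta=\frac12$ and assume (5), with $C=C(C_0)$ and $d$ large. With probability at least $1-1/d$, every $\eta$-optimal embedding has the following properties. Here $\delta$ is as in Theorem 1, and sums run over the words and tokens kept there.*

*(a) There is a single vector $z\in\mathbb R^D$ such that*

$$\sum_wp(w)\,\Big\|v_w-\sum_{s\in w}\frac{f_s}{f_w}v_s-(1-\kappa_w)z\Big\|_u\le\delta.$$

*(b) There are a linear map $A:\mathbb R^D\to\mathbb R^d$ and a vector $a$ such that*

$$\sum_tp(t)\,\|Av_t-a-\Sigma m_t\|_2\le\delta,\qquad\sum_wp(w)\,\Big\|Av_w-\sum_{s\in w}\frac{f_s}{f_w}Av_s\Big\|_2\le\delta.$$

*Proof.* Factors $\Lambda$ will be absorbed into $\delta$ by enlarging $C$. Since $\mu(s)=\alpha_{s|w}\mu(w)$, kept words have $p(w)\alpha_{s|w}\le2p(s)$.

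(a) Use the empirical coefficients $\alpha_{s|w}=f_s/f_w$. Put $r_w=v_w-\sum_s\alpha_{s|w}v_s$ and $h(t)=\frac12\tau^2\kappa_t$. From the definition of $S^*$,

$$S^*(w,\cdot)-\sum_s\alpha_{s|w}S^*(s,\cdot)=(1-\kappa_w)h.$$

The same combination of rows of $\hat S$ equals $\langle r_w,u_\cdot\rangle$ plus a constant, because the coefficients sum to $1$. So by Theorem 1, the errors $e_w=[\langle r_w,u_\cdot\rangle-(1-\kappa_w)h]$ satisfy $\sum_wp(w)e_w\le2\delta$.

Let $B=\sum_wp(w)(1-\kappa_w)$. If $B=0$, take $z=0$. Otherwise take $z=B^{-1}\sum_wp(w)r_w$, so that $[\langle z,u_\cdot\rangle-h]\le2\delta/B$. By the triangle inequality, the sum in (a) is at most $2\delta+B\cdot2\delta/B=4\delta$.

(b) Under $\nu$, the sense tokens have mass $\frac12$ and their vectors have law $N(0,I+\Sigma)$, since $\phi$ is the density of that law with respect to $N(0,I)$. Let $\bar x$ be the $\mu$-weighted mean of the kept sense vectors, and let

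$$V=\sum_s\mu(s)(x_s-\bar x)(x_s-\bar x)^\top.$$

Before discarding, the first two moments under $\mu$ are negligibly far from those under $\nu$, by Chebyshev's inequality. Discarding changes them by $O(\rho^4d)=O(1/d)$. Hence $V\succeq I/3$ and $\|\bar x\|\le1$. Define

$$Av=V^{-1}\sum_s\mu(s)(x_s-\bar x)\langle v,u_s\rangle.$$

Since $\kappa_s=1$, the inner product $\langle v_t,u_s\rangle$ equals $\langle x_s,\Sigma m_t\rangle+\Delta(t,s)$ plus a function of $t$ plus a function of $s$. Centering removes the function of $t$. The function of $s$ contributes a fixed vector $a$. Thus

$$Av_t-a-\Sigma m_t=V^{-1}\sum_s\mu(s)(x_s-\bar x)\Delta(t,s).$$

Apply Lemma 2 with $b=\log d$, taking $\Phi=x_s$ on sense tokens and $\Phi=0$ on word tokens. The right side then has norm at most $\Lambda\|\Delta(t,\cdot)\|_1+\mathrm{negl}$. Averaging over $t$ gives the first inequality. The second follows from $m_w=\sum_s\alpha_{s|w}m_s$. ∎

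**Note: Size of the error.** The sense vectors $\Sigma x_s$ in (b) have typical length of order $\tau$, so the relative error is $\delta/\tau$. For $\Sigma=\rho I$, $D=O(d)$ and $\eta\le\rho^4d$, this is $d^{o(1)}(\rho+\tau^2/K)$. The choices $\rho=1/d$ and $\rho=1/\sqrt d$ give the rates quoted in the introduction.

**Note: The correction is needed.** By the proof of (a), $\|r_w\|_u$ is on average within $2\delta$ of $\frac12\tau^2(1-\kappa_w)[\kappa]$. If every word has two independent senses with $\beta_s=1$, then $[\kappa]$ and the typical $1-\kappa_w$ are of order one. Without $z$, the error in (a) is then of order $\tau^2$ whenever $\delta\ll\tau^2$. For PMI of order one, this is as large as the scores themselves. The term $(1-\kappa_w)z$ is consistent with the finding that ambiguity can be predicted from embeddings (Yaghoobzadeh et al., 2019).

**Relationship to the original thought experiment.** At an exact joint optimum, each sense vector is in particular optimal when all other vectors are held fixed. Theorem 2 also lets those other vectors adapt. It does not require polysemous words to be a small part of the contexts, a caveat that Arora et al. (2018) attach to their pseudoword test.

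## 3 Testing the Bound with Pseudowords

The bound of Theorem 1 grows with $D$. This is unavoidable, because spare dimensions are used to fit products of senses.

**Theorem 3.** *Fix $c_0>0$ and assume (5), with $C$ and $d$ large. Let $K=\infty$, $\theta=0$, $\Sigma=\rho I$ and $D\ge d^{1+c_0}$. Give each word two independent senses with $\beta_s=1$. With probability at least $1-1/d$, every $\rho^4$-optimal embedding satisfies*

$$\sum_{t,t'}p(t)p(t')\,\psi(\hat S-S^*)\ge e^{-C\sqrt{\log d}}\,\rho^4D,$$

*whichever words of total frequency at most $\rho^4$ are left out of the sum.*

*Proof.* We construct a score that beats $S^*$. Let $I_1,I_2$ be disjoint sets of $\ell=\lfloor\sqrt D/2\rfloor$ coordinates. For a word with sense vectors $x,y$, let $\mathbf 1_w$ be the indicator of $\|x_{I_1}\|^2,\|y_{I_2}\|^2\le2\ell$. For $i\in I_1$ and $k\in I_2$, put

$$\chi_{ik}(w)=x_iy_k\mathbf 1_w,\qquad h(w,w')=\sum_{i,k}\chi_{ik}(w)\chi_{ik}(w').$$

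Take $S=S^*-\gamma h$ with $\gamma=c_1\rho^2$, for a small constant $c_1$. It has poly entries and rank at most $d+1+\ell^2\le D-1$.

The measure $\nu$, the coefficients $\alpha_1,\alpha_2$ of the two senses, and $\mathbf 1_w$ are invariant under changing the sign of any one coordinate of $x$ or $y$. Hence $\int\chi_{ik}\bar W_2\,d\nu=0$. The $(i,k)$ entry of $\int\chi_{ik}W_2\,d\nu$ is $\int\alpha_1\alpha_2x_i^2y_k^2\mathbf 1_w\,d\nu$. This is at least a positive constant, by the moments of $\phi^{\pm1}$.

By (8), the terms $j\ge3$ contribute only $O(\rho^3\log^3d)$ to $\langle\chi_{ik},G\chi_{ik}\rangle$. Thus, integrating against $\nu\otimes\nu$,

$$\iint Gh\le-c_2\rho^2\ell^2$$

for a constant $c_2>0$.

Given $w$, for an independent word $w'$ we have $|h|\le2\ell|\xi_1\xi_2|$ with independent standard normals $\xi_1,\xi_2$. Also $\gamma\ell\le c_1C_0^2$. With two senses per word, $Q$ and $N\mu_w$ have bounded moments. So for small $c_1$, Hölder's inequality gives

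$$\iint|h|=O(\ell),\qquad\iint Qh^2e^{\gamma|h|}=O(\ell^2).$$

By Lemma 1(e) and the envelope $U$, replacing $G$ by $P-Q$ changes $\iint Gh$ by at most $\Lambda\rho\tau\ell+\mathrm{negl}=o(\rho^2\ell^2)$. For $K=\infty$ we have $g(y)\ge(P-Q)y-Qy^2e^{|y|}$. Therefore

$$\iint g(-\gamma h)\ge\tfrac12c_2\gamma\rho^2\ell^2-O(\gamma^2\ell^2)\ge c_3\rho^4D$$

for a constant $c_3>0$, once $c_1$ is small enough.

The terms of $J(S)$ with $w\ne w'$ form a U-statistic whose kernel has poly second moment. By Chebyshev's inequality, their sum is negligibly far from this integral. For $w=w'$ we have $h\ge0$, so $g(-\gamma h)\ge-\gamma hP$, and these terms total at least $-\mathrm{negl}$ by Lemma 1(d). Hence $J(S)\ge c_3\rho^4D-\mathrm{negl}$.

Now run Step 4 with the given words discarded as well. Combining (10) and (14) gives

$$c_3\rho^4D\le\Lambda\rho^2\sqrt{D\mathcal E}+\Lambda\rho^4.$$

Since $D\gg\Lambda$, this forces $\mathcal E\ge\rho^4D/\Lambda$. ∎

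## 4 Conclusions

In the Gaussian walk model, word senses have been shown to lie in linear superposition at every near-optimal solution of skip-gram, even when all words are polysemous and all vectors are trained together on a finite corpus. The coefficients are the sense frequencies, and one further direction records ambiguity. For the softmax objective, the error bound for the scores is tight up to a factor $d^{o(1)}$ in the range of Theorem 3.

The guarantee is an average over words weighted by frequency, and the polynomials in (5) have not been optimized. With a constant number of negative samples, the relative error bound is small only when $\tau$ is small. We have not treated GloVe, non-unigram negative samples, or the convergence of gradient descent, and these are left for future work.
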